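# Optimal synapse efficiency of reciprocal pruning following diluted over-growth

Claude

*Autonomous unpublished manuscript*

## Abstract

Pruning a Hebbian memory to a fraction $c$ of its synapses is predicted to give a synapse efficiency $(4/\pi)|\ln c|$. We ask how far any other learning rule can improve on this when the surviving connections are reciprocal. We take unbiased random patterns, measure retrieval after one update, and let the over-grown network be a random graph of mean degree $D$ with $\ln N\ll D\ll N$. For this model we determine the optimal coefficient of $|\ln c|$ as $c\to0$. If the update must preserve an overlap $m$, the coefficient is below $4/\pi$ for every $m>0$ and tends to $4/\pi$ as $m\to0$. For error-free storage it is $1/[2(\ln2-\Sigma)]\approx1.012$, where $\Sigma$ is the exponent of the mean number of metastable states of the Sherrington–Kirkpatrick model. Our construction also works for fully connected over-growth. There we prove a weaker upper bound, which is sharp as $m\to0$.

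## I. Introduction

This paper determines how efficient an associative memory can be made by pruning, when the surviving connections are reciprocal and the learning rule is otherwise arbitrary.

Sompolinsky treated dilution and nonlinear synapses as synaptic noise [1]. Chechik et al. showed that deleting the weak Hebbian synapses improves the performance per synapse [2]. Mimura, Kimoto and Okada quantified this by the self-consistent signal-to-noise analysis (SCSNA) [3]. At connecting rate $c\to0$ they found $(4/\pi)|\ln c|$ patterns per synapse of a neuron, with a retrieval overlap that vanishes at capacity. Feng and Brunel studied related thresholded rules for sparse patterns [4]. All of these works start from the Hebb rule.

Optimal rules have been studied by the replica method. Bouten et al. [5] and Xu et al. [6] chose the surviving inputs of a single neuron optimally, which leads to asymmetric wiring. For a fixed wiring, Gardner et al. imposed symmetric weights [7], and Wong and Sherrington found the Hebb rule optimal for very noisy cues [8]. In Ref. [3], however, the cut is both symmetric and dependent on the patterns. Each choice must then serve two neurons, and the problem does not split into perceptrons. We know of no earlier determination of this optimum, even a heuristic one.

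We prove matching bounds for one-step retrieval of unbiased patterns after diluted over-growth. They show that $4/\pi$ cannot be exceeded by any reciprocal network that must preserve an overlap. At every positive overlap, the optimum is nevertheless strictly larger than the Hebbian value. At overlap one, the optimum is governed by the Tanaka–Edwards exponent [9].

The upper bound is an entropy inequality in the spirit of the star–edge inequalities for random graphs [10], and it uses the pinning lemma [11]. The construction steers the local fields by Föllmer's drift [12]. Stochastic control has been used for single perceptrons in Refs. [13]. Section II gives the model, Secs. III and IV state the results, and the appendices contain the proofs.

## II. Model

There are $N$ neurons and $p$ patterns, whose components $\xi_i^\mu$ are independent uniform signs. We write $\xi_i=(\xi_i^\mu)_{\mu\le p}$, $\eta_{ij}^\mu=\xi_i^\mu\xi_j^\mu$, and $\Xi$ for the matrix with rows $\xi_i$.

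The over-grown network is a graph $G$, independent of the patterns, in which each pair is an edge independently with probability $D/N$. The model of Ref. [3] has $D=N$.

Put $k=cD$ and $L=|\ln c|$. A *pruned network* consists of a set $\mathcal E$ of at most $kN/2$ edges of $G$, real weights $J_{ij}$ that vanish unless $\{i,j\}\in\mathcal E$, and thresholds $\beta_i$. All of these may depend on $G$ and the patterns in any way. The wiring is reciprocal, but $J_{ij}=J_{ji}$ is not required.

A cue $x^\mu$ has independent components, equal to $\pm\xi_j^\mu$ with probabilities $(1\pm m_0)/2$. With $\operatorname{sgn}0=0$, the overlap after one update is

$$M=\frac1{Np}\sum_{i,\mu}\mathbb E_x\Big[\xi_i^\mu\operatorname{sgn}\Big(\sum_jJ_{ij}x_j^\mu+\beta_i\Big)\Big].$$

We require $M\ge m$, where either $0<m_0\le1$ and $0<m<1$, or $m_0=m=1$. The last case means that every *stability* $\xi_i^\mu(\sum_jJ_{ij}\xi_j^\mu+\beta_i)$ is positive, so that every pattern is an exact fixed point.

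We set $p=\lfloor SkL\rfloor$, so the synapse efficiency is $p/k\simeq S|\ln c|$. The numbers $S$ and $c$ are fixed while $N\to\infty$, and we always assume $D/\ln N\to\infty$. "With high probability" (w.h.p.) refers to this limit. Throughout, $Z$ is a standard Gaussian variable with density $\varphi$ and distribution function $\Phi$.

## III. Results

### A. Optimal synapse efficiency

Let $g(z)=\mathbb E\operatorname{sgn}(m_0z+\sqrt{1-m_0^2}\,Z)$. For $\theta\ge0$ define

$$\ell_\theta(t)=\ln\mathbb E e^{\theta g(t+Z)},\qquad \psi(\theta)=\max_t\Big[\ell_\theta(t)-\frac{t^2}2\Big],\qquad R(m_0,m)=2\sup_{\theta\ge0}[\theta m-\psi(\theta)].$$

**Theorem 1.** *Let $D=o(N)$ and $S>1/R(m_0,m)$. For every sufficiently small $c$, w.h.p. no pruned network has $M\ge m$.*

**Theorem 2.** *Let $D\le N$ and $S<1/R(m_0,m)$. For every sufficiently small $c$, w.h.p. there is a pruned network with symmetric weights, zero thresholds and $M\ge m$.*

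For $D=o(N)$ the optimal efficiency is therefore $(1+o(1))|\ln c|/R$ as $c\to0$. Asymmetric weights on reciprocal connections gain nothing at this order.

Appendix A shows that, for $m<1$,

$$R=\min\Big\{\mathcal R(\rho):\int g\,d\rho\ge m\Big\},\qquad \mathcal R(\rho)=2\,\mathrm{KL}(\rho\,\|\,N(0,1))-\tfrac12\bar\rho^{\,2},\tag{1}$$

where $\bar\rho$ is the mean of the law $\rho$. This has a simple interpretation. Selecting an edge supplies $L$ nats. Giving the stabilities the law $\rho$ costs a relative entropy, less a rebate because the two ends of an edge share the mean.

### B. Comparison with systematic deletion

For clipped synapses and minimal value deletion, the SCSNA equation of Ref. [3] reduces at fixed $m>0$ and $c\to0$ to $m=\operatorname{erf}(m/\sqrt S)$. This is the condition $m_0=m$ for Gaussian stabilities. It gives $S=(m/\operatorname{erf}^{-1}m)^2$, whose supremum is $4/\pi$.

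**Theorem 3.**

*(a) $R(m,m)>\pi/4$ for $0<m\le1$, and $R(m,m)\to\pi/4$ as $m\to0$.*

*(b) $R(m_0,m)<(\operatorname{erf}^{-1}m)^2/m_0^2$ for $m<1$.*

*(c) $R(1,1)=2(\ln2-\Sigma)$, where $\Sigma=\max_t[\ln(2\Phi(t))-t^2/2]\approx0.1992$.*

The number $\Sigma$ is the Tanaka–Edwards exponent [9].

**Table I.** Coefficient of $|\ln c|$ in the synapse efficiency.

| Requirement | Systematic deletion (SCSNA) | Optimum for $D=o(N)$ |
|---|---|---|
| $m_0=m\to0$ | $4/\pi$ | $4/\pi$ |
| $m_0=m\in(0,1)$ | $(m/\operatorname{erf}^{-1}m)^2$ | $1/R(m,m)$, larger but below $4/\pi$ |
| $m_0=m=1$ | $0$ | $1.012\ldots$ |

## IV. Fully connected over-growth

Theorem 2 includes $D=N$, but our proof of Theorem 1 does not. A weaker bound holds for every $D$.

**Proposition 4.** *Let $D\le N$ and $R_0=\sup_{\theta\ge0}[\theta m-\ell_\theta(0)]$. If $S>1/R_0$ and $c$ is sufficiently small, then w.h.p. no pruned network has $M\ge m$. Moreover $R_0\ge\pi m^2/(4\arcsin m_0^2)$.*

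Thus $4/\pi$ is the optimal coefficient as $m_0=m\to0$ in the fully connected model too. For error-free storage in that model, the coefficient lies between $1.012$ and $1/\ln2\approx1.443$.

Proposition 4 treats each neuron separately, and $1/\ln 2$ exceeds $4/\pi$. Theorem 1 must therefore use reciprocity.

## V. Conclusion

After diluted over-growth, one variational problem gives the optimal efficiency of reciprocal pruning as $c\to0$. Hebbian deletion solves it in the limit of vanishing overlap and at no positive overlap. Error-free storage retains about 80% of the coefficient $4/\pi$.

These results concern unbiased patterns and a single update. They do not bound retrieval defined by equilibrium states or long trajectories. Whether Theorem 1 holds for $D=N$ remains open.

## Appendix A: The variational problem

### 1. A reflection inequality

Fix $\theta>0$ and write $\ell=\ell_\theta$. We claim that

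$$\ell(t+d)+\ell(t-d)\le2\ell(t)\qquad(t\ge0,\ d\in\mathbb R).\tag{A1}$$

Let $K(s,r)=g(s+r)+g(s-r)$. The exponential of the left side is $\mathbb Ee^{\theta K(t+U,d+V)}$, with $U,V$ independent $N(0,1/2)$. The function $K$ is odd in $s$ and even in $r$. For $s\ge0$ it is nonnegative and nonincreasing in $|r|$, because $g$ is odd, nondecreasing, and concave on $[0,\infty)$.

The density of $t+U$ at $s\ge0$ is at least its density at $-s$. Pairing these points shows that $\mathbb E_Ue^{\theta K(t+U,r)}$ is nonincreasing in $|r|$. Its average over $r=d+V$ is therefore largest at $d=0$, which proves (A1).

Thus $\ell$ is increasing on $\mathbb R$ and concave on $[0,\infty)$. The maximizer $q$ in the definition of $\psi$ is unique, and $q=\ell'(q)>0$.

Put $\Psi(b)=\max_t[\ell(b+t)-t^2/2]$. Its maximizers are nonnegative. Applying (A1) at the midpoint of the maximizers for $b$ and $-b$ gives

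$$\Psi(b)+\Psi(-b)\le2\psi(\theta).\tag{A2}$$

### 2. Proof of Eq. (1) and Theorem 3(b,c)

Suppose $\int g\,d\rho\ge m$ and put $t=\bar\rho/2$. The Gibbs variational principle gives

$$\tfrac12\mathcal R(\rho)=\mathrm{KL}(\rho\|N(t,1))+t^2/2\ge\theta m-\psi(\theta).$$

The law $\rho_\theta\propto e^{\theta g(z)}\varphi(z-q)$ has mean $2q$ and $\int g\,d\rho_\theta=\psi'(\theta)$. It gives equality for $m=\psi'(\theta)$. As $\psi'$ increases continuously from 0 to 1, Eq. (1) follows.

Equality forces a density proportional to $e^{\theta g(z)}\varphi(z-t)$, which is not of the form $N(s,1)$. For $N(s,1)$ we have $\mathcal R=s^2/2$ and $\int g\,d\rho=\operatorname{erf}(m_0s/\sqrt2)$. This proves (b).

For $m_0=1$,

$$\theta-\psi(\theta)=\min_{t\ge0}\big[t^2/2-\ln(\Phi(t)+e^{-2\theta}\Phi(-t))\big].$$

Letting $\theta\to\infty$ proves (c). The limiting law is proportional to $\mathbf 1_{z>0}\,\varphi(z-q)$, and it has $\mathcal R=R(1,1)$.

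Call $\rho$ *smooth* if its density is proportional to $e^{f(z)}\varphi(z-q)$, where $q>0$ and $f$ is nondecreasing and bounded, with bounded derivatives of all orders. Approximating the laws above gives the following when $SR<1$.

- If $m<1$, some smooth $\rho$ has $S\mathcal R(\rho)<1$ and $\int g\,d\rho>m$.
- If $m=1$, there are $\kappa,\delta_0>0$ such that, for every $\epsilon>0$, some smooth $\rho$ has $S\mathcal R(\rho)<1-\delta_0$ and $\int(\kappa-z)_+^2d\rho<\epsilon\kappa^2$. For this, first move the cutoff from 0 to $\kappa$.

### 3. Proof of Theorem 3(a)

Let $W=g(\sigma Z)$ and $v=\mathbb EW^2$. The function $g(\sigma z)^2-vz^2$ changes sign once on $z>0$, from positive to negative. Hence $W^2$ is below $vZ^2$ in convex order, and

$$\mathbb E\cosh\theta W\le e^{\theta^2v/2}.\tag{A3}$$

**Case $m_0=m\le0.9$.** Put $s=m^2$, $\theta=\pi/(4m)$, and

$$A=\mathbb E\cosh\theta g(Z),\qquad B=\mathbb E\cosh\theta g(\sqrt{1-s}\,Z)\le A.$$

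The function $g'\varphi$ is $m\sqrt{2/\pi}$ times the density of $N(0,1-s)$. Concavity of $\ell$ therefore gives

$$\psi\le\ell(0)+\tfrac12\ell'(0)^2=\ln A+\tfrac\pi{16}(B/A)^2.$$

The right side increases in $A$ and in $B$ when $B\le A$. By (A3) and the Gaussian arcsine formula, for $s\le0.81$,

$$\tfrac{16}\pi\ln A\le\frac{\arcsin s}s\le1+0.26s^2,\qquad \tfrac{16}\pi\ln B\le\frac1s\arcsin\frac s{1+s}\le\frac1{\sqrt{1+2s}}\le1-0.47s.$$

The numerical bounds need checking only at $s=0.81$, by positivity of the arcsine series and by convexity respectively.

Let $z=\frac\pi8(0.47s+0.26s^2)$. Then $0.32s^2\le z\le0.22$, so $e^{-z}\le1-0.28s^2$. Thus $\psi\le\frac\pi{16}(1+0.26s^2+e^{-z})<\pi/8$, and $R>\pi/4$.

**Case $m\ge0.9$.** Write $\mathcal R(\rho)=2\mathrm{KL}(\rho\|N(\bar\rho,1))+\bar\rho^2/2$. The channel $z\mapsto mz+\sqrt{1-m^2}Z$ contracts this relative entropy by a factor $m^2$, by the Gaussian logarithmic Sobolev inequality. Hence $R(m,m)\ge R(1,m)/m^2$.

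For $m_0=1$,

$$\psi(1)\le\ln\cosh1+\max_{t\ge0}[\ln(1+0.608t)-t^2/2]<0.575.$$

So $R(m,m)\ge2(m-0.575)/m^2>0.8>\pi/4$.

The limit as $m\to0$ now follows from (b). ∎

## Appendix B: Upper bounds

We use two standard facts. Here $C$ is an absolute constant.

**(F1)** Let $A$ be an $n\times p$ matrix of independent signs. With probability at least $1-2e^{-p}$, any $s$ of its rows form a matrix of squared norm at most $C(p+s\ln(en/s))$. If $p\le n$, also $\|A^TA/n-I\|\le C\sqrt{p/n}$.

**(F2)** (Vapnik–Chervonenkis.) Suppose a class of sets cuts out at most $e^V$ subsets of any $2n$ points, with $V\ge1$. With probability at least $1-e^{-V}$, the empirical measure of $n$ independent samples is within $C\sqrt{V/n}$ of the true measure on the whole class. For half-spaces in dimension $d\le n$, one may take $V=Cd\ln(en/d)$.

For Theorem 1, fix $\theta$ with $\theta m-\psi(\theta)>1/(2S)$. We choose a small $\epsilon$, then $c$, then parameters $\lambda$, $T$, $\Gamma$ in this order, and finally let $N\to\infty$.

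The symbol $o_\epsilon$ denotes a term that vanishes as $\epsilon\to0$, provided $c\le c_0(\epsilon)$ and $N$ is large. Constants in $O_\epsilon$ do not depend on $c$, while those in $O$ may. Brackets $\langle\cdot\rangle$ denote the average over $(i,\mu)$.

### 1. Discretization

Let $n_0=\lceil\epsilon^2k\rceil$. An edge of $\mathcal E$ is *strong* if it carries one of the $n_0$ largest incoming weights, in modulus, of either endpoint. The other edges are *weak*. Let $\mathcal E_s$ be the set of strong edges.

Draw the cues $x^\mu$ once. Let $\tilde M$ be the overlap when strong edges read these cues and weak edges read independent cues, over which we average. Then $\mathbb E_x\tilde M=M$, so $M\ge m$ implies $\tilde M\ge m-\epsilon$ with probability at least $\epsilon/2$. It suffices to exclude $\tilde M\ge m-\epsilon$ w.h.p.

Define the offsets $b_i^\mu=\xi_i^\mu(\sum_{j\text{ strong}}J_{ij}x_j^\mu+\beta_i)$. W.h.p. all degrees of $G$ are at most $2D$, and the following two properties hold for every $i$.

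- By (F1), the patterns of the neighbours of $i$ satisfy
$$\|\Xi_{\partial i}\|^2\le CD.\tag{B1}$$
- For any $\epsilon k$ or fewer neighbours, any weights and any threshold, the empirical distribution function of $(b_i^\mu)_\mu$ is within $o_\epsilon$ of that of the corresponding sum of independent signs. This is (F2) with $V=2\epsilon kL$. Note that the latter law is symmetric.

Call a neuron *ordinary* if it has at most $k/\epsilon$ edges, at most $\epsilon k$ strong edges, and at least $n_0$ nonzero incoming weights. At most $4\epsilon N$ neurons fail one of the first two conditions. A neuron that fails only the third has overlap $o_\epsilon$, by the symmetry just noted.

Scale each ordinary row and its threshold so that the $n_0$th largest weight has modulus $k^{-1/2}$. By the Erdős–Littlewood–Offord inequality, the true law of the offset gives mass $o_\epsilon$ to any interval of length $\epsilon^2$.

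Round the weak weights to values $a_{ij}$ in

$$\mathcal A=\{s/(Q\sqrt k):s\in\mathbb Z,\ |s|\le Q\},\qquad Q=\lceil\epsilon^{-4}\rceil.$$

Unbiased random rounding changes a field with variance at most $\epsilon^7$. So some rounding changes it by more than $\epsilon^2/3$ with frequency only $o_\epsilon$.

Let $\hat b_i^\mu$ be the least element of $(\frac{\epsilon^2}3\mathbb Z\cap[-\epsilon^{-2},\epsilon^{-2}])\cup\{+\infty\}$ that is at least $b_i^\mu+2\epsilon^2/3$. For neurons that are not ordinary, set $a_{ij}=\hat b_i^\mu=0$. Define

$$h_i^\mu=\sum_{j\text{ weak}}a_{ij}\eta_{ij}^\mu,\qquad\tau_i=\sum_ja_{ij}^2\le1/\epsilon,$$

$$\phi_{b,\tau}(h)=\theta\,\mathbb E\operatorname{sgn}\big(b+m_0h+\sqrt{(1-m_0^2)\tau+\epsilon^6}\,Z\big).$$

We abbreviate $\phi=\phi_{\hat b_i^\mu,\tau_i}$. The upward shift of the offset absorbs the rounding error and the added Gaussian noise of size $\epsilon^3$, except with frequency $o_\epsilon$. The central limit theorem for the weak cue noise then gives

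$$\langle\phi(h)\rangle\ge\theta m-o_\epsilon.\tag{B2}$$

Next put

$$\Psi_\tau(b)=\sup_q\big[\ln\mathbb Ee^{\phi_{b,\tau}(q\tau+\sqrt\tau Z)}-\tau q^2/2\big].$$

For $\tau>0$, Hölder's inequality gives $\Psi_\tau(b)\le\mathbb E\Psi((b+\epsilon^3Z)/(m_0\sqrt\tau))$. For $\tau=0$, $\Psi_\tau$ is odd. In both cases $\Psi_\tau(b)+\Psi_\tau(-b)\le2\psi(\theta)$, by (A2) and $\psi\ge0$.

The function $\Psi_\tau$ is nondecreasing, has values in $[-\theta,\theta]$, and is within $o_\epsilon$ of $\pm\theta$ at the ends of the grid. Hence $\Psi_\tau(\hat b)\le\Psi_\tau(b+\epsilon^2)+o_\epsilon$ for ordinary neurons. The interval bound removes the shift $\epsilon^2$ on average, and symmetry of the offsets gives

$$\langle\Psi_\tau(\hat b)\rangle\le\psi(\theta)+o_\epsilon.\tag{B3}$$

Given $\Xi$, $x$ and $\mathcal E_s$, the vector $\hat b_i$ is determined by a face of an arrangement of $O_\epsilon(p)$ hyperplanes in dimension at most $\epsilon k+1$. Therefore $\mathcal B=(\hat b,\tau)$ takes at most $\exp O_\epsilon(Nk\ln L)$ values.

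Finally, (B1) gives $p^{-1}\sum_\mu(h_i^\mu)^2=O(\tau_i)$.

### 2. Pinning

Now use $D=o(N)$, so that $p=o(N)$. By (F2) for half-spaces, w.h.p. and uniformly in $z\in\mathbb R^p$ and $r\in\mathbb R$,

$$\frac1N\sum_j\min(e^{z\cdot\xi_j-r},\Gamma^2)\le e^{|z|^2/2-r}+o(1).\tag{B4}$$

Suppose Theorem 1 fails. Along a subsequence we can fix $\Xi$ and $x$ satisfying (B4), such that with probability bounded below over $G$ the properties above hold and some network has $\tilde M\ge m-\epsilon$. Condition $G$ on this event, and choose such a network as a function of $G$.

Give each weak edge an independent uniform colour in $\{1,\dots,T\}$. Let $W_t$ be the set of weak edges of colour $t$, each labelled by $(a_{ij},a_{ji})$. Let $h(t)$ be the part of $h$ due to colours at most $t$, and let $\Delta h_t=h(t)-h(t-1)$. Let $\hat h(t)$ be a nearest point to $h(t)$ in $T^{-1}\mathbb Z\cap[-T,T]$. Put $X_i^\mu=(\hat h_i^\mu(t))_{t<T}$ and $X_i=(X_i^\mu)_\mu$.

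There are fixed sets of at most $\sqrt{Np}$ neurons and at most $\sqrt p$ patterns with the following property. Let $\mathcal P$ list the $X_i^\mu$ whose neuron or pattern lies in these sets, and let $\mathcal F=(\mathcal E_s,\mathcal B,\mathcal P)$. Then the mutual informations satisfy

$$\operatorname{avg}_{i,j}I(X_i;X_j|\mathcal F)=o(1),\qquad\operatorname{avg}_{i,\mu,\nu}I(X_i^\mu;X_i^\nu|\mathcal F)=o(1).\tag{B5}$$

To see this, reveal independent uniformly chosen neurons one at a time. The successive informations about $X_i$ sum to at most $H(X_i)=O(p)$. Stopping at a uniform time below $\sqrt{Np}$ makes the first average $O(\sqrt{p/N})$ in expectation. Do the same independently with patterns, using $H(X_i^\mu)=O(1)$, and fix an outcome that is good for both.

The variable $\mathcal P$ takes $e^{o(Nk)}$ values.

### 3. The entropy inequality

Let $u_{i,t}^\mu$ be any uniformly bounded functions of $\mathcal F$ and $\hat h_i^\mu(t-1)$. Put $\bar u=\mathbb E[u|\mathcal F]$, $\tilde u=u-\bar u$ and $\bar h=\mathbb E[h|\mathcal F]$. We prove

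$$\mathbb E\Big\langle\sum_t\Big[u_t\Delta h_t-\frac{\tau u_t^2}{2T}-\frac1T\Big(\frac{\bar u_t\bar h}2-\frac{\tau\bar u_t^2}4\Big)\Big]\Big\rangle\le\frac1{2S}+o_\epsilon.\tag{B6}$$

A specified edge set $\mathcal E$ lies in the unconditioned graph with probability $(D/N)^{|\mathcal E|}$. Hence

$$H(\mathcal E_s,W_1,\dots,W_T)\ge\mathbb E|\mathcal E|\ln(N/D)+\sum_t\mathbb E|W_t|\ln T-O(1).\tag{B7}$$

For the opposite bound, let $W$ be a random subset of a finite set. For positive numbers $\nu_e$ determined by the conditioning variables,

$$H(W|\cdot)\le\mathbb E\Big[\sum_{e\in W}\ln\frac1{\nu_e}+\sum_e\nu_e\Big],$$

because $\prod_{e\in W}\nu_e/\prod_e(1+\nu_e)$ is a probability law.

Reveal $\mathcal E_s$ using $\nu_e=k/N$. Then reveal $\mathcal B$, $\mathcal P$, $W_1,\dots,W_T$ in order. For an edge $\{i,j\}$ of colour $t$ with label $(a,a')$, use $\nu=\frac k{NT}\omega_{ij}^a\omega_{ji}^{a'}$, where

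$$\omega_{ij}^a=\min(e^{\chi_{ij}^a},\Gamma),\qquad\chi_{ij}^a=a\big(\tilde u_i+\tfrac12\bar u_i\big)\cdot\eta_{ij}-\tfrac{a^2}2\big(|\tilde u_i|^2+\tfrac12|\bar u_i|^2\big).$$

Here $u_i=(u_{i,t}^\mu)_\mu$. The factor $\frac12$ on $\bar u_i$ produces the rebate in Eq. (1).

*Normalization.* Given $\mathcal F$, $\omega_{ij}^a$ is a bounded function of $X_i$. By (B5) and Pinsker's inequality, on average over $i,j$,

$$\mathbb E[\omega_{ij}^a\omega_{ji}^{a'}|\mathcal F]\le\tfrac12\mathbb E[\omega_{ij}^a|\mathcal F]^2+\tfrac12\mathbb E[\omega_{ji}^{a'}|\mathcal F]^2+o(1).$$

Write the first square using a conditionally independent copy $\tilde u_i'$ of $\tilde u_i$. By (B4), its average over $j$ is at most

$$\mathbb E\big[\exp\{a^2(\tilde u_i\cdot\tilde u_i'+\tilde u_i\cdot\bar u_i+\tilde u_i'\cdot\bar u_i)\}\,\big|\,\mathcal F\big]+o(1).$$

The exponent is bounded, since $a^2p=O(1)$. It tends to zero in mean square on average over $i$, by the second part of (B5). The second square is treated in the same way. Thus $\mathbb E\sum\nu$, summed over all colours, is $O_\epsilon(Nk)$.

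Comparing with (B7), the terms in $\ln T$ cancel and we obtain

$$\mathbb E\sum_t\sum_{W_t}\ln(\omega_{ij}\omega_{ji})\le\tfrac12NkL+O_\epsilon(Nk\ln L).\tag{B8}$$

*Removing the cutoff.* We have $\ln\omega\ge\chi-\chi_+^2/\ln\Gamma$. By (B1), the sum of $\chi_+^2$ over the chosen edges is $O(Nk)$, with a constant independent of $\Gamma$. For large $\Gamma$ we may therefore replace $\ln\omega$ by $\chi$ in (B8).

*Evaluating the sum.* The sum of $a_{ij}^2$ over the edges at $i$ of one colour is $\tau_i/T+o(1)$ in mean square. Also $\mathbb E[\tilde u^2|\mathcal F]=\mathbb E[u^2|\mathcal F]-\bar u^2$. Dividing (B8) by $Np$ thus gives (B6), except that $\bar u_t\Delta h_t$ appears in place of $\bar u_t\bar h/T$.

For fixed $G$ and a fixed candidate value of $\mathcal P$, the quantity $\sum_{i,\mu}\bar u_t(\Delta h_t-h/T)$ is a sum of independent centred terms, one per edge. By (B1) and Hoeffding's inequality it is sub-Gaussian with variance proxy $O(Nk)$. Its maximum modulus over the $e^{o(Nk)}$ candidates has expectation $o(Nk)$. Since $\mathbb E[\bar u_th]=\mathbb E[\bar u_t\bar h]$, this proves (B6).

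### 4. Proof of Theorem 1

Call $(i,\mu)$ *regular* if $\tau\ge\lambda$ and $|\bar h|\le1/\lambda$. For the other pairs take $u=0$. Their total contribution to $\mathbb E\langle\phi(h)-\Psi_\tau(\hat b)\rangle$ is at most $O(\sqrt\lambda)$. Indeed, pairs with $|\bar h|>1/\lambda$ have frequency $O(\lambda^2)$. For neurons with $\tau<\lambda$, use the Lipschitz continuity of $\phi$, the bound $\Psi_\tau\ge\mathbb E\phi(\sqrt\tau Z)$, and $p^{-1}\sum_\mu h^2=O(\lambda)$.

For a regular pair, let $q$ be $\bar h/(2\tau)$ rounded to $\lambda\mathbb Z$, and define

$$v(s,y)=\ln\mathbb E\exp\phi\big(y+q\tau(1-s)+\sqrt{\tau(1-s)}\,Z\big).$$

This function has bounded derivatives and satisfies $\partial_sv=-\tau(qv'+\frac12v'^2+\frac12v'')$. Take $u_t=q+v'(\frac{t-1}T,\hat h(t-1))$. Taylor expansion along $h(t)$ gives

$$\sum_t\Big[u_t\Delta h_t-\frac{\tau u_t^2}{2T}\Big]=\phi(h)-v(0,0)+qh-\frac{\tau q^2}2+\mathrm{Err}.\tag{B9}$$

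We check that $\mathbb E[|\mathrm{Err}|\mid G]=O((1+h^2)T^{-1/2})+o(1)$, with a constant independent of $T$. The number of possible values of $q$ depends only on $\lambda$, so we may fix $q$.

Write $\Delta h_t=h/T+\delta_t$. For large $k$ we have $\mathbb E\delta_t^2\le\tau/T$ and $\mathbb E\delta_t^4=O(T^{-2})$. The Taylor remainder in one step is $O(|\delta_t|^3+(1+h^2)T^{-2}+|\Delta h_t|/T)$. Replacing $h(t-1)$ by $\hat h(t-1)$ changes $v'$ by $O((1+|h(t-1)|)/T)$. These errors, and the replacement of $(\Delta h_t)^2$ by $\delta_t^2$, are all within the stated bound.

It remains to bound $\sum_tv''(\delta_t^2-\tau/T)$. Put $n=T-t+1$. Given the edges of earlier colours, $\delta_t$ has mean $n^{-1}\sum_{s\ge t}\delta_s$. Its conditional variance is $n^{-1}(1-n^{-1})$ times the sum of the remaining $a_{ij}^2$. Its conditional second moment is therefore within $2\tau/(nT)+o(1)$ of $\tau/T$ in $L^1$. These differences sum to $O(\ln T/T)+o(1)$, and the remaining martingale has $L^2$ norm $O(T^{-1/2})$. This proves the bound on Err.

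Now use

$$\frac{\bar u\bar h}2-\frac{\tau\bar u^2}4\le\frac{\bar h^2}{4\tau},\qquad q\bar h-\frac{\tau q^2}2-\frac{\bar h^2}{4\tau}\ge\frac{\tau q^2}2-\tau\lambda^2,\qquad v(0,0)-\frac{\tau q^2}2\le\Psi_\tau(\hat b).$$

With $\lambda$ small and then $T$ large, (B6) and (B9) give

$$\mathbb E\langle\phi(h)-\Psi_\tau(\hat b)\rangle\le\frac1{2S}+o_\epsilon.$$

By (B2) and (B3), $\theta m-\psi(\theta)\le1/(2S)+o_\epsilon$. This contradicts the choice of $\theta$. ∎

### 5. Proof of Proposition 4

Choose $\theta$ with $\theta m-\ell_\theta(0)>1/S$, and apply Section B1, which holds for every $D\le N$.

An ordinary neuron with $d$ edges has at most $e^{dL+O_\epsilon(k)}$ choices of strong set, weak set and rounded weights. Condition on $\xi_i$ and the cues on the strong set. There are then $e^{O_\epsilon(k\ln L)}$ choices of $\hat b_i$, and the weak $\eta_{ij}^\mu$ are still independent uniform signs.

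The central limit theorem, the exponential Markov inequality and a union bound give, w.h.p. for all neurons and all choices,

$$\sum_\mu\big[\phi(h_i^\mu)-\ln\mathbb Ee^{\phi(\sqrt{\tau_i}Z)}\big]\le dL+o_\epsilon\,p.$$

The proof of (B3), with $q=0$ and (A1) at $t=0$, bounds the average of the logarithmic term by $\ell_\theta(0)+o_\epsilon$. Summing over neurons and using (B2) gives $\theta m-\ell_\theta(0)\le1/S+o_\epsilon$, a contradiction.

Finally, (A3) gives $\ell_\theta(0)\le\theta^2\pi^{-1}\arcsin m_0^2$, which yields the bound on $R_0$. ∎

## Appendix C: Construction

### 1. The pruning rule

Choose a smooth $\rho$ as in Section A2, and put

$$u(s,y)=\partial_y\ln\mathbb E\,\frac{d\rho}{dN(0,1)}\big(y+\sqrt{1-s}\,Z\big).$$

This function is bounded, has bounded derivatives, and is at least $q>0$. By Föllmer's theorem [12], the diffusion $dY=u\,ds+dB$ started at 0 has law $\rho$ at time 1. It satisfies $\mathbb Eu=\bar\rho$ at all times and $\int_0^1\mathbb Eu^2\,ds=2\mathrm{KL}(\rho\|N(0,1))$.

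Let $u_t=u(\frac{t-1}T,\cdot)$, and consider the Euler scheme $Y_0=0$, $Y_t=Y_{t-1}+u_t(Y_{t-1})/T+Z_t/\sqrt T$. With expectations taken at $Y_{t-1}$, define

$$v_t=u_t-\tfrac12\mathbb Eu_t,\qquad V_t=2\mathbb Eu_t^2-(\mathbb Eu_t)^2.$$

As $T\to\infty$, the law of $Y_T$ tends to $\rho$ in quadratic Wasserstein distance, and $\frac1{2T}\sum_tV_t\to\mathcal R(\rho)$. We fix $T$ large, then $c$ small, and then let $N\to\infty$. Constants $C$ may now depend on $\rho$, but not on $T$ or $c$.

Divide the neurons into $2^T$ modules of equal size $n$, labelled by $\{0,1\}^T$, leaving out fewer than $2^T$ neurons. Round $t$ joins each module to the partner whose label differs in bit $t$.

A pair is a *candidate*, written $C_{ij}=1$, if it is an edge of $G$ and passes an independent test with probability $1/T$. Thus $C_{ij}$ has mean $\gamma=D/(NT)\le1/T$. Set

$$k_t=\frac{pV_t}{2LT},\qquad w_t=(Tk_t)^{-1/2},\qquad\pi_t=\frac{k_t}{\gamma n},\qquad\Pr(|Z|>\zeta_t)=\pi_t.$$

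Then $\ln(1/\pi_t)=L+O_T(1)$. Hence $\alpha_t=\mathbb E[Z|Z>\zeta_t]/\sqrt{2L}$ is within $1/T$ of 1 for small $c$.

Each neuron holds an auxiliary vector $y_i\in\mathbb R^p$, initially zero. In round $t$, for $i$ and $j$ in partner modules, compute

$$s_{ij}=\frac1{\sqrt{pV_t}}\sum_\mu\eta_{ij}^\mu\big[v_t(y_i^\mu)+v_t(y_j^\mu)\big],\qquad\sigma_{ij}=\operatorname{sgn}(s_{ij})\mathbf 1_{|s_{ij}|>\zeta_t}.$$

Set $J_{ij}=J_{ji}=w_tC_{ij}\sigma_{ij}$. The stability vector $h_i$ increases by $A_t+B_t$, where

$$A_t=w_t\gamma\sum_j\sigma_{ij}\eta_{ij},\qquad B_t=w_t\sum_j(C_{ij}-\gamma)\sigma_{ij}\eta_{ij}.$$

Finally update $y_i\leftarrow y_i+u_t(y_i)/T+B_t/\sqrt{1-\gamma}$.

### 2. Analysis

**The auxiliary vectors.** We claim that after round $t$, for any three distinct neurons, the empirical law over $\mu$ of their pairs $(\xi^\mu,y^\mu)$ converges in probability to that of independent signs and independent copies of $Y_t$. This is clear for $t=0$. Assume it for $t-1$.

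Before round $t$, partner modules lie in different subcubes, whose histories are independent. Multiply the patterns throughout one subcube by a common sign vector $\varepsilon\in\{\pm1\}^p$. This preserves their law and every $\eta$ used so far. We may therefore insert an independent uniform $\varepsilon^\mu$ into all the new $\eta_{ij}^\mu$, and condition on everything else.

For $j\ne j'$, the pair $(s_{ij},s_{ij'})$ is then a sum of independent terms of size $O(p^{-1/2})$. Its covariance matrix tends to the identity, by the induction hypothesis. The central limit theorem and Chebyshev's inequality show that $Q_i=\{j:\sigma_{ij}\ne0\}$ satisfies $|Q_i|/n\to\pi_t$ in probability.

Now condition on all patterns and all earlier rounds. Each $B_t^\mu$ is a sum of independent centred terms of size $O(k^{-1/2})$. Its variance is $(1-\gamma)/T+o(1)$ and its fourth moment is bounded. Different neurons share at most one term.

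By (F1), the covariance matrix of $B_t$ has bounded operator norm, so all but $o(p^2)$ of its entries are $o(1)$. The central limit theorem for pairs of patterns and Chebyshev's inequality complete the induction. The fourth moments also give convergence of the empirical second moments, and show that $\|y_i\|_\infty$ and $\|B_t\|_\infty$ are $o_P(\sqrt p)$.

**The drift.** Put $e_t=A_t-\alpha_tu_t(y_i)/T$, with $y_i$ taken before round $t$. Let $z$ be determined by the earlier history of the subcube of $i$, with $|z|^2=O_P(p)$. We claim

$$z\cdot e_t=o_P(p).\tag{C1}$$

Let $U_j=z\cdot\eta_{ij}/\sqrt p$, and use the signs $\varepsilon$ again. The $U_j$ have bounded fourth moments.

Suppose first that $\|z\|_\infty\le p^{1/4}$. The central limit theorem applies to $(s_{ij},U_j,s_{ij'},U_{j'})$. The covariance of the two scores tends to zero, as above. Each other covariance between $j$ and $j'$ is a linear form in $\xi_j$ or $\xi_{j'}$ with coefficient norm $O(p^{-1/4})$. By (F1), it tends to zero in mean square over that index. Gaussian regression and Chebyshev's inequality give

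$$\frac1n\sum_j\sigma_{ij}U_j=\frac{\pi_t\alpha_t\sqrt{2L}}{p\sqrt{V_t}}\sum_\mu z^\mu\Big[v_t(y_i^\mu)+\frac1n\sum_jv_t(y_j^\mu)\Big]+o_P(1).$$

The inner average tends to $\frac12\mathbb Eu_t$ in mean square over $\mu$, by the induction claim for two neurons. So the bracket may be replaced by $u_t(y_i^\mu)$. Multiplying by $w_t\gamma n/\sqrt p$ gives (C1).

It remains to treat the part of $z$ with entries larger than $p^{1/4}$. This part has $O_P(\sqrt p)$ coordinates. Omitting them from the scores changes each $\sigma_{ij}$ with probability $o(1)$, and makes the $\sigma$'s independent of the $U$'s. Since $\mathbb E\sigma_{ij}\sigma_{ij'}\to0$, the second moment of $n^{-1}\sum_j\sigma_{ij}U_j$ tends to zero. For this part $z\cdot u_t(y_i)=o_P(p)$ as well. This proves (C1).

**The accumulated error.** By (F1), w.h.p.

$$|A_t|^2\le Cw_t^2\gamma^2|Q_i|\Big(p+|Q_i|\ln\frac{en}{|Q_i|}\Big)\le\frac{Cp}{T^2},\qquad\|A_t\|_\infty\le w_t\gamma|Q_i|\le\frac CT\sqrt{\frac pL}.$$

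The same bounds hold for $e_t$. By (C1), the $e_t$ are asymptotically orthogonal, so $|\sum_te_t|^2\le Cp/T$.

For fixed $\delta>0$, only boundedly many coordinates of $e_t$ exceed $\delta\sqrt p$ in modulus. Applying (C1) to $\sqrt p$ times the corresponding unit vectors shows that w.h.p. none of them does so again in a later round. Hence $\|\sum_te_t\|_\infty\le C\sqrt{p/L}/T$.

At the end,

$$h_i-y_i=\sum_t\Big[e_t+\frac{\alpha_t-1}Tu_t+\big(1-(1-\gamma)^{-1/2}\big)B_t\Big].$$

By symmetry, the estimates above are uniform in $i$. So w.h.p. all but $o(N)$ neurons satisfy

$$|h_i-y_i|^2\le Cp/T,\qquad\|h_i\|_\infty^2\le Cp/(LT^2).\tag{C2}$$

For these neurons the empirical law of $y_i$ is also asymptotically that of $Y_T$, and $\sum_jJ_{ij}^2=1+o(1)$.

The mean degree is $(1+o(1))\sum_tk_t$, which is close to $S\mathcal R(\rho)k<k$ for large $T$. The central limit theorem for the cue noise shows that $M$ is close to $\int g\,d\rho$. This proves Theorem 2 for $m<1$.

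### 3. Removing the last errors

Let $m_0=m=1$. Reserve $n'=\lceil c^{0.6}N\rceil$ neurons as *hubs*, and apply the rule to the others. Rescale so that $\kappa=1$. By Section A2 and (C2), for any prescribed $\epsilon>0$ we can arrange that all but $o(N)$ non-hubs satisfy

$$|r|^2\le\epsilon p,\qquad\|r\|_\infty^2\le\epsilon p/L,\tag{C3}$$

where $r=(\kappa-h_i)_+$. The mean degree stays below $(1-\delta_0/2)k$.

Put $d=Dn'/N\simeq c^{-0.4}k$. W.h.p. every neuron has between $0.9d$ and $2d$ hub neighbours, and $\ln(d/p)\ge L/3$.

We use a theorem of Litvak et al. [14]. There are absolute constants $C_0,c_1,c_2>0$ such that, for $d'\ge C_0p$, the symmetric convex hull of $d'$ independent uniform sign vectors in $\mathbb R^p$ contains

$$\{z:\|z\|_\infty\le c_2,\ |z|\le c_2\sqrt{\ln(ed'/p)}\}$$

with probability at least $1-2e^{-c_1\sqrt{d'p}}$. W.h.p. this holds, for every non-hub $i$, for the vectors $\eta_{ij}$ of its hub neighbours.

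Under (C3), $r/\Lambda$ lies in this hull, where $\Lambda^2=C'\epsilon p/L$ and $C'$ is absolute. Sample $s=\lceil\sqrt\epsilon\,p/L\rceil$ signed vertices from a convex representation of $r/\Lambda$. Add each as a symmetric synapse of weight $\pm\Lambda/s$. The increment of $h_i$ has mean $r$, and each coordinate is sub-Gaussian with variance proxy $C'\sqrt\epsilon$.

Lower $\kappa$ by $\epsilon^{1/8}$, and let $r'$ be the new deficit. If $\epsilon$ is below an absolute constant, then $\mathbb E\|r'\|_4^4\le(\epsilon/2)^2p$. Some outcome attains this bound, and for $p\ge L^2$ it satisfies (C3) with $\epsilon/2$.

Repeat until the current value of $\epsilon p$ is below $1/16$. The total decrease of $\kappa$ is $O(\epsilon^{1/8})<1/2$, so all stabilities of $i$ are now positive. This uses $O(\sqrt\epsilon\,Sk+\ln p)$ synapses, with an absolute constant. Repair on decreasing scales goes back to Kim and Roche [15].

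Each of the $o(N)$ exceptional non-hubs uses all its hub neighbours. Their vectors span $\mathbb R^p$, so its stabilities can be made positive too.

Section C4 gives symmetric weights among the hubs that make all their stabilities positive. Multiplying those weights by a large constant overwhelms the inputs from non-hubs. There are at most $n'd=O(c^{0.2}Nk)$ edges among the hubs, so for small $\epsilon$ and $c$ the total stays below $kN/2$.

### 4. The hubs

Here $p/d$ is as small as we wish. Suppose the required weights do not exist. By Gordan's theorem there are vectors $y_i\ge0$, not all zero, such that

$$\Theta_{ij}:=\eta_{ij}\cdot(y_i+y_j)=0\quad\text{on every edge between hubs}.$$

Fix a small absolute $\delta>0$. We show that w.h.p. this is impossible.

*Most pairs vanish.* This step adapts a closure argument from rigidity theory [16]. The linear forms $y\mapsto\Theta_{ij}$ of the edges have a basis $F$ with $|F|\le n'p$. Suppose more than $\delta^2n'^2/2$ pairs lie outside the span of $F$. None of them is an edge, so a union bound over $F$ bounds the probability by

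$$(ed/p)^{n'p}e^{-\delta^2n'd/2}=o(1).$$

Hence there is a set $U$ of at least $(1-\delta)n'$ hubs whose rows of $\Theta$ have at most $\delta n'+1$ nonzero entries.

*The vectors vanish on $U$.* Restrict all matrices to $U$, and let $X_{i\mu}=\xi_i^\mu y_i^\mu$. Then $\Theta=X\Xi^T+\Xi X^T$. By (F1), with $\delta'=O(\delta\ln(1/\delta))$,

$$\|\Theta\|_F^2\le\delta'n'\|X\|_F^2,\qquad\|\Xi^T\Xi/n'-I\|\le\delta'.$$

On the other hand, with $K=\Xi^TX$,

$$\|\Theta\|_F^2=2\|X\Xi^T\|_F^2+2\operatorname{tr}K^2\ge2(1-\delta')n'\|X\|_F^2-2\sum_{\nu\ne\mu}K_{\nu\mu}^2.$$

Let $z$ be a unit vector with $z^\mu=0$. The Paley–Zygmund inequality gives $\Pr(\xi_i^\mu\,z\cdot\xi_i\le-\frac12)\ge3/32$. By (F2), this event occurs for at least $n'/12$ members of $U$, uniformly in $z$ and $\mu$. Since $y\ge0$,

$$\sum_\nu z^\nu K_{\nu\mu}\le\sum_{i\in U}y_i^\mu\,(\xi_i^\mu\,z\cdot\xi_i)_+\le\Big[\big(1+\delta'-\tfrac1{48}\big)n'\sum_{i\in U}(y_i^\mu)^2\Big]^{1/2}.$$

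Thus $\|\Theta\|_F^2\ge2(\frac1{48}-2\delta')n'\|X\|_F^2$. For small $\delta$ this forces $X=0$.

*They vanish everywhere.* The support of $y$ now has at most $\delta n'$ hubs. By a union bound, w.h.p. every nonempty set of $s\le\delta n'$ hubs spans fewer than $sd/8$ edges. So some $i$ with $y_i\ne0$ has fewer than $d/4$ neighbours in the support.

Then $y_i\cdot\eta_{ij}=0$ for more than 70% of its hub neighbours. A nonzero vector is orthogonal to a uniform sign vector with probability at most $1/2$, so this contradicts (F2). The proof of Theorem 2 is complete. ∎
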